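# Designing Service Packages When Better Activities Are More Memorable: A Value Formula and an Approximation Scheme for Activities of Comparable Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** We ask how many activities a service package should contain, which ones, and in what order, when customers acclimate and every activity has its own memory decay rate. We assume that better activities are at least as memorable, that no activity falls below the customer's initial reference level, and that durations lie within a fixed ratio. ***Academic/practical relevance:*** Existing theory covers one common decay rate or one exceptional activity. Li, Dai, and Qi (2022) left open both multiple rates and a variable number of activities. ***Methodology:*** We decompose remembered utility into terms whose absolute values sum to at most a constant multiple of the best attainable value. This permits rounding despite the cancellation that acclimation causes. ***Results:*** We give a polynomial-time approximation scheme for choosing the number, identity, and order of the activities jointly. For a prescribed number, the error is an arbitrarily small fraction of the best value attainable with at most that number. For every duration ratio above one, the problem is strongly NP-hard with only two decay rates. If the best activity's memory span is at least the minimum duration, an explicit formula gives the optimal variable-length value up to factors depending only on the duration ratio. ***Managerial implications:*** Under the same condition, a constant fraction of that value is attained by one of two simple packages, whose size is bounded in terms of an h-index of the activities' memory spans.

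**Keywords:** service design • activity selection • memory decay • acclimation • approximation algorithms

> If all the year were playing holidays,
> To sport would be as tedious as to work.
>
> Shakespeare, *Henry IV, Part 1*

## 1. Introduction

A concert promoter, a tour operator, and a chef face the same three decisions: how long the program should be, what should be in it, and what should come when. Two features of customer psychology tie these decisions together. Customers get used to a good experience, and they forget it.

Das Gupta et al. (2016) formalize these features as acclimation and memory decay (AMD). If all activities fade at the same rate, a U-shaped schedule is optimal. Li et al. (2022) observe that better activities are remembered longer. They give the best activity a lower decay rate and show that the optimal schedule can then have an interior peak.

Their behavioral premise, however, applies just as well to the second-best activity and to the third. They accordingly ask about several groups of decay rates, and they anticipate that their structural results and dynamic algorithm will carry over. They also ask how many activities to offer when the length of the package is free.

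We address both questions with a separate decay rate for every activity. Throughout, better activities are at least as memorable, utilities are nonnegative relative to the initial reference level, and durations lie within a fixed ratio. The acclimation rate and the number of decay rates are unrestricted.

First, the earlier approach does not carry over. Every ordering is uniquely optimal in some instance. If durations may differ, two decay rates already make the problem strongly NP-hard (Theorem 1).

Second, the optimal value nevertheless has a simple description. Suppose the best activity is remembered for at least the minimum duration. Up to constant factors, the optimal value is the sum of a *finale term* and a *contrast term* (Theorem 2). Both are governed by a *memory index*: roughly, the largest $h$ such that $h$ activities are each remembered for $h$ time slots. An explicit package of at most $3h/2$ activities attains a constant fraction of the optimum.

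Third, and this is our main result, the joint problem of length, selection, and sequence can be solved to any fixed relative accuracy in polynomial time (Theorem 3). For a prescribed number of activities, the same algorithm has an additive guarantee.

The main obstacle is cancellation. A high point raises the reference level and so lowers the enjoyment of what follows. Total gains and total losses can each exceed their difference by a factor that grows with the package. Rounding the data by a fixed percentage can therefore alter the objective by more than its optimal value. The proof of Theorem 2 removes this cancellation and makes Theorem 3 possible.

### 1.1. Literature

The closest papers are Das Gupta et al. (2016) and Li et al. (2022). We use their model, and our decomposition starts from their additive formula for homogeneous memory. Burke et al. (1992) and Sharot and Phelps (2004) provide evidence that intense events are retained better.

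A second stream takes features of the experience profile as its primitives. Dixon and Verma (2013) estimate sequence effects, and Dixon and Thompson (2016) optimize such effects heuristically. Other recent models obtain richer sequences from different mechanisms, including game difficulty (Li et al. 2023) and affect assimilation (Deshmane, Martínez-de-Albéniz, and Roels). We know of no published approximation guarantee for the AMD model with activity-specific decay rates.

Our algorithm borrows three techniques: geometric grouping (Karmarkar and Karp 1982), shifted cuts (Hochbaum and Maass 1985), and the halving dynamic program of Jansen and Rohwedder (2023), combined as in their paper with the theorem of Beck and Fiala (1981).

## 2. Model

There are $m$ candidate activities. Activity $i$ has utility $u_i$, duration $\tau_i$, and memory decay rate $\omega_i$. We call $1/\omega_i$ its *memory span*. Activities are indexed from best to worst, and we assume throughout that

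$$u_1\ge\dots\ge u_m\ge0,\qquad 0<\omega_1\le\dots\le\omega_m,\qquad 1\le\tau_i\le\rho. \tag{1}$$

Here $\rho$ is a fixed constant, and $u_1>0$ to avoid triviality. The memory structure of Li et al. (2022) is the case $\omega_2=\dots=\omega_m$. Their selection model also has $\rho=1$.

A *schedule* $\pi$ is an ordered list of distinct activities, performed without interruption on $[0,T]$. Let $u(t)$ and $\omega(t)$ be the utility and decay rate of the activity under way at time $t$. Given an acclimation rate $\alpha>0$, the reference level $b$ and the remembered utility $S$ are defined by

$$b'(t)=\alpha\,(u(t)-b(t)),\quad b(0)=0,\qquad S(\pi)=\int_0^T (u(t)-b(t))\,e^{-\omega(t)(T-t)}\,dt. \tag{2}$$

For $1\le n\le m$, let $V_n$ be the maximum of $S$ over schedules with exactly $n$ activities, and let $V_{\le n}=\max_{k\le n}V_k$. Thus $V_m$ is the value of pure sequencing, $V_n$ is the value of selection and sequencing, and $V_{\le m}$ is the value when length is also free.

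## 3. Heterogeneous Memory Decay and the Limits of Exact Design

Earlier analyses restrict attention to a few shapes. In the general model, no shape can be excluded. All proofs are in the appendix.

**Proposition 1.** *Every ordering of $\{1,\dots,m\}$ is the unique optimal schedule, among schedules of all lengths, in some instance satisfying (1) with unit durations and strictly decreasing utilities.*

One might still hope for a dynamic program over time when there are few decay rates. The next result rules this out.

**Theorem 1.** *Fix $\rho>1$. Under (1), computing $V_m$ or $V_{\le m}$ is strongly NP-hard, even with two utility values and two decay rates. Unless P = NP, neither problem has a pseudopolynomial exact algorithm or a fully polynomial approximation scheme.*

The intuition is that memorable highlights should be spaced evenly, so that the reference level recovers between them. Building equal gaps out of unequal fillers is a partition problem.

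## 4. Implications for Activity Selection

### 4.1. The Memory Index

Fix a limit $n$ on the number of activities. In this section we assume $\omega_1\le1$, so the best activity is remembered for at least one time unit.

**Definition 1.** The *memory index* $h$ and the *finale length* $\ell$ are

$$h=\max\{k\le\lceil n/2\rceil:\ 1/\omega_k\ge k\},\qquad \ell=\min\{h,\lfloor1/\beta\rfloor\},\qquad\text{where }\beta=\min\{1,\alpha\}.$$

Apart from the cap, $h$ is the index of Hirsch (2005) applied to memory spans. For $k\le h$, compare the $k$th best activity with the $k$th worst through

$$X(k)=u_k-u_{m+1-k},\qquad D(k)=\min\{1,\ h(\omega_{m+1-k}-\omega_k)\}.$$

Both quantities are nonnegative and nonincreasing in $k$. The *finale term* and the *contrast term* are

$$F=\sum_{k=1}^{\ell}u_k,\qquad G=\sum_{k=1}^{h}X(k)D(k).$$

The *crescendo* is the schedule $\pi^{\rm c}=(\ell,\ell-1,\dots,1)$. With $h'=\lfloor h/2\rfloor$, the *zigzag* is

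$$\pi^{\rm z}=(\underbrace{m+1-h',\ h',\ \dots,\ m-1,\ 2,\ m,\ 1}_{\text{alternating part}},\ \underbrace{h,\ h-1,\ \dots,\ h'+1}_{\text{closing run}}).$$

Each has at most $h+h'\le\min\{n,3h/2\}$ activities.

**Theorem 2.** *Assume (1) and $\omega_1\le1$. There are constants $c,C>0$, depending only on $\rho$, such that*

$$c\,\frac{F+G}{\max\{1,\alpha\}}\ \le\ \max\{S(\pi^{\rm c}),S(\pi^{\rm z})\}\ \le\ V_{\le n}\ \le\ C\,\frac{F+G}{\max\{1,\alpha\}}.$$

For example, let $m=n=20$, and let the memory spans begin $60,40,25,15,9,7,5$. Then $h=6$, and the zigzag is $(18,3,19,2,20,1,6,5,4)$.

Both packages use only the $h$ best and the $h'$ worst candidates. In this approximate sense, the advice of Li et al. (2022) to skip medium activities survives general decay rates and variable length.

### 4.2. When Many Peaks Matter

A *peak* is a local maximum of the utility sequence. We merge equal neighbors and allow peaks at either end.

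**Corollary 1.** *Under the assumptions of Theorem 2, there are constants $c,C>0$, depending only on $\rho$, such that every schedule $\pi$ with at most $n$ activities and $P$ peaks satisfies*

$$S(\pi)\le CP\,\frac{F}{F+G}\,V_{\le n},\qquad\text{whereas}\qquad S(\pi^{\rm c})\ge c\,\frac{F}{F+G}\,V_{\le n}.$$

The ratio $G/F$ therefore tells the designer whether a simple shape is adequate. It can be large. Take $\alpha=1$ and $m=n=2h$. Give half the activities utility 1 and rate $1/h$, and the others utility 0 and rate $2/h$. Then $F=1$ and $G=h$. The U, UI, and IU shapes of the earlier literature have a bounded number of peaks, so they earn only an $O(1/n)$ fraction of the optimum.

## 5. Implications for Activity Sequencing

We now pass from constant factors to arbitrary accuracy. Arithmetic, rounding, exponentials, and logarithms each count as one operation.

**Theorem 3.** *Fix $\rho\ge1$ and $\varepsilon>0$. There is a deterministic algorithm that, given an instance satisfying (1) and any $n\le m$, returns a schedule $\pi$ of exactly $n$ activities with*

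$$S(\pi)\ge V_n-\varepsilon V_{\le n}.$$

*Its number of operations is bounded by a polynomial in $m$ that depends only on $\varepsilon$ and $\rho$. Running it for each size up to $n$ yields a schedule of value at least $(1-\varepsilon)V_{\le n}$. In particular, the variable-length design problem has a polynomial-time approximation scheme.*

Theorem 3 does not require $\omega_1\le1$. For a prescribed size, its guarantee is relative whenever $V_n=V_{\le n}$. This equality holds, for example, if there are $n$ candidates of utility zero, because unused ones can be placed first at no cost.

The algorithm rests on three simplifications, each of which loses little:

1. Activities can be grouped into $O(\log n)$ types, even though utilities and decay rates may span arbitrarily many scales.
2. Activities of one type can be performed in bundles, so that a bounded number of full bundles fills a finale length.
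3. When acclimation is faster than forgetting, a long package can be cut into scenes that interact weakly.

A dynamic program then allocates the activities among the scenes.

## 6. Conclusions

When better activities are more memorable, optimal schedules obey no universal shape rule, and exact design with unequal durations is strongly NP-hard. Under (1), near-optimal variable-length design is nevertheless possible in polynomial time. If also $\omega_1\le1$, the memory index gives a sufficient package size for a constant-factor guarantee, and $G/F$ measures the benefit of many peaks.

The results have limits. We have not optimized the constants, and the exponent in Theorem 3 is too large for direct use. For a prescribed size, our error is measured against $V_{\le n}$, which can be much larger than $V_n$. We also leave open the exact complexity for equal durations, and approximability when duration ratios are unbounded or bad activities are especially memorable.

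## Appendix A. Proofs for Section 3

**Proof of Proposition 1.** Let $r_i$ be the desired position of activity $i$. Set

$$u_i=(2m)^{-i},\qquad \omega_i=\eta r_i/u_i,\qquad \alpha=\eta^2.$$

Then (1) holds. If $s_i$ activities follow activity $i$, then as $\eta\to0$,

$$S(\pi)=\sum_{i\in\pi}u_i-\eta\sum_{i\in\pi}r_i\,(s_i+\tfrac12)+O(\eta^2).$$

For small $\eta$, every activity must be selected. By the rearrangement inequality, the second sum is then uniquely minimized by $s_i=m-r_i$. ∎

**Proof of Theorem 1.** An instance of 3-Partition consists of integers $a_1,\dots,a_{3k}\in(A/4,A/2)$ with sum $kA$. Deciding whether they split into $k$ sets of sum $A$ is strongly NP-complete (Garey and Johnson 1979). Such sets must be triples. We may therefore add $\lceil A/(\rho-1)\rceil$ to every number, update $A$, and assume $\max a_i\le\rho\min a_i$.

Create two groups of activities:

- $3k$ fillers with utility 0, rate $\Omega\ge1$, and durations $a_i$;
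- $k+1$ highlights with utility 1, rate $1/\Omega$, and duration $a_1$.

After a change of time unit, (1) holds. In the original unit, put $L=\lceil\ln(8kA^2)\rceil$ and $\alpha=4L/A$. Then $\gamma:=1-e^{-\alpha a_1}\ge1-1/(8kA^2)$.

Let $S^\infty$ be the integral of $u-b$ over the highlights. Since $|u-b|\le1$ and $T\le2kA$,

$$|S-S^\infty|\le(1+4k^2A^2)/\Omega.$$

A highlight that starts at reference level $b$ contributes $(1-b)\gamma/\alpha$ to $S^\infty$. Hence the deficit $\Delta=k+1-\alpha S^\infty/\gamma$ equals the number of omitted highlights plus the sum of the starting levels of the others. The first highlight starts at level 0. A later one, separated from the previous highlight by a gap $g$, starts at a level in $[\gamma e^{-\alpha g},e^{-\alpha g}]$.

If a partition exists, using all activities with every gap equal to $A$ gives $\Delta\le ke^{-4L}$.

Suppose no partition exists. If all highlights are used, the $k$ integer gaps sum to at most $kA$, and some gap is at most $A-1$. Apply $e^x\ge1+x+\max\{x,0\}^2/2$ with $x=\alpha(A-g)$ to each gap. This gives

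$$\Delta\ge\gamma e^{-4L}(k+\alpha^2/2)\ge e^{-4L}\Big(k+\frac1{2A^2}\Big).$$

If a highlight is omitted, then $\Delta\ge1$, and the last bound again holds.

The optimal values of $S^\infty$ in the two cases are thus separated by an inverse polynomial in $k$ and $A$. A polynomially large integer $\Omega$ preserves half of this separation for $S$. All data are ratios of polynomially bounded integers, and $S\le2kA$. All the claims follow. ∎

## Appendix B. An Envelope for the Objective

In Appendices B and C, $\omega_1\le1$ and schedules have at most $n$ activities. Put

$$N=F+G,\qquad \kappa=\max\{1,\alpha\}=\alpha/\beta,\qquad \Sigma=\kappa S.$$

The constants $c$, $C$, and those in $O(\cdot)$ depend only on $\rho$ and on any displayed subscript. They may change from line to line.

### B.1. Reformulation

Write $i\prec j$ if $i$ precedes $j$. We use three kinds of *time variables*:

- $t_j$, the start time of $j$;
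- $s_j$, the time remaining after $j$ ends;
- $g_{ij}$, the time from the end of $i$ to the start of $j$.

The $t_j$ are nonnegative and at least 1 apart. So are the $s_j$, and so are the $g_{ij}$ with one index fixed. The sum of $e^{-\gamma z}$ over any such family is therefore at most $1+1/\gamma$.

Let $\theta_i=(1-e^{-\alpha\tau_i})/\beta\in[1/2,\tau_i]$ and $w_{ij}=\beta\theta_ie^{-\alpha g_{ij}}$. Solving (2) gives

$$b(t_j)=\sum_{i\prec j}w_{ij}u_i,\qquad \sum_{i\prec j}w_{ij}=1-e^{-\alpha t_j}. \tag{3}$$

During activity $j$, we have $u(t)-b(t)=(u_j-b(t_j))e^{-\alpha(t-t_j)}$. Since $w_{ij}\le\rho/\ell$, and $u_i\le F/\ell$ for $i\ge\ell$,

$$0\le b(t_j)\le(1+\rho)F/\ell. \tag{4}$$

Choose the pivots

$$\bar u=u_h,\qquad \bar\omega=\max\{\omega_h,\ 1/(2h)-1/n\}.$$

If $\bar\omega>\omega_h$, then $n>2h$, and the maximality of $h$ gives $\omega_{h+1}>1/(h+1)>\bar\omega$. In all cases, therefore,

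$$\frac1{2h}-\frac1n\le\bar\omega\le\frac1h,\qquad \omega_h\le\bar\omega\le\omega_{m+1-h},\qquad \bar\omega\le\omega_i\ \text{ for } i>h. \tag{5}$$

Define

$$x_j=u_j-\bar u,\qquad \delta_j(z)=e^{-\omega_jz}-e^{-\bar\omega z},\qquad \Phi(z)=\int_0^ze^{-\alpha r-\bar\omega(z-r)}dr,$$

$$W_j=\kappa\,[\Phi(s_j+\tau_j)-\Phi(s_j)],\qquad M_j=\kappa\int_0^{\tau_j}e^{-\alpha r}\delta_j(s_j+\tau_j-r)\,dr.$$

Note that $|M_j|\le\rho$. Under the common rate $\bar\omega$, a unit step in utility at time $T-z$ contributes $\Phi(z)$ to $S$. Hence $\Sigma=\sum_ju_jW_j+\sum_j(u_j-b(t_j))M_j$. By (3),

$$\Sigma=\sum_ju_jW_j+\sum_jx_jM_j+\sum_j\bar u\,e^{-\alpha t_j}M_j-\sum_{i\prec j}w_{ij}x_iM_j. \tag{6}$$

We call the four kinds of summands *base*, *own*, *opening*, and *pair* terms.

### B.2. Labels and Envelopes

The *kind* of activity $i$ is *high* if $i\le h$, *low* if $i>\max\{h,m-h\}$, and *middle* otherwise. Its *depth* is $\min\{i,m+1-i,h\}$. Its *level* $k_i$ is the largest power of 2 not exceeding its depth. Give it the labels

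$$U_i=u_{k_i},\qquad X_i=X(k_i),\qquad D_i=D(k_i).$$

Both $i$ and $h$ lie in $[k_i,m+1-k_i]$. By (1) and (5),

$$0\le u_i\le U_i,\qquad |x_i|\le X_i\le U_i,\qquad h|\omega_i-\bar\omega|\le D_i\ \text{ if }D_i<1,\qquad \omega_i\ge\bar\omega\ \text{ if }i>h. \tag{7}$$

When we later perturb the data, the pivots, kinds, labels, and $h,\ell,F,G$ stay fixed.

For $\zeta\in(0,1/4]$, let $\chi_j(s)=e^{-\zeta s/h}$ if $j$ is middle, and $\chi_j(s)=1$ otherwise. With $p=\max\{\beta,\bar\omega\}$ and $q=\min\{\beta,\bar\omega\}$, let

$$\psi(s)=e^{-\zeta ps}+(q/p)e^{-\zeta qs}.$$

Each term $Y$ of (6) has the following envelope $\widehat Y_\zeta$.

| Term | Envelope |
|---|---|
| Base | $U_j\,\psi(s_j)$ |
| Own | $\lambda_j:=X_jD_j\,\chi_j(s_j)$ |
| Opening | $\bar u\,e^{-\zeta\beta t_j}\chi_j(s_j)$ |
| Pair | $\beta e^{-\zeta\beta g_{ij}}X_iD_j\,\chi_j(s_j)$ |

Every exponential rate in these envelopes is at most $\zeta/\ell$.

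**Lemma 1.** *For every schedule and any durations in $[1,\rho]$, the base and opening envelopes sum to $O_\zeta(F)$. The own and pair envelopes sum to $O_\zeta(G)$. Moreover,*

$$X_iD_j\chi_j(s_j)\le\lambda_i+\lambda_j. \tag{8}$$

**Proof.** *Base terms.* By (5), $\min\{n,1/\bar\omega\}\le4h$. Also $1/\beta\le2\lfloor1/\beta\rfloor$. Therefore $\psi\le2$ and

$$\sum_j\psi(s_j)=O_\zeta(\min\{n,1/p\})=O_\zeta(\ell).$$

For $r\le\ell$, the $r$th smallest level is at least $\lceil r/4\rceil$. The $\ell$ largest labels $U_j$ thus sum to at most $4F$, and every other one is at most $4F/\ell$. The bound follows.

*Opening terms.* We have $\sum_j\chi_j(s_j)=O_\zeta(h)$ and $\sum_je^{-\zeta\beta t_j}=O_\zeta(1/\beta)$. The envelopes therefore sum to $O_\zeta(\bar u\ell)=O_\zeta(F)$.

*Own terms.* At most two nonmiddle activities have depth $k$, and their level is at least $\lceil k/2\rceil$. Nonmiddle activities thus contribute at most $4G$. Middle activities have level above $h/2$, so $X_jD_j\le2G/h$. They contribute $O_\zeta(G)$.

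*Pair terms.* If $k_i\ge k_j$, then $X_i\le X_j$. If $k_i<k_j$, then $D_j\le D_i$, and $i$ is not middle, so $\chi_i=1$. Either case gives (8). Finally, the sum of $\beta e^{-\zeta\beta g_{ij}}$ over either index is $O_\zeta(1)$. ∎

Put $v_i=\ln(\omega_i+1/n)$. We regard a term as a function of the parameters of its activities and of its one or two time variables, each ranging over $[0,\rho n]$.

**Lemma 2.** *Suppose (7) holds and durations lie in $[1,\rho]$. For each term $Y$, each of its activities $i$, and each of its time variables $z$,*

$$|Y|+X_i|\partial_{u_i}Y|+D_i|\partial_{v_i}Y|+|\partial_{\tau_i}Y|+z|\partial_zY|\le C\,\widehat Y_{1/4}. \tag{9}$$

*If also $\alpha\le1$ and all rates are at most $1/(\varepsilon\ell)$ for some $\varepsilon\in(0,1]$, then*

$$(z+\varepsilon\ell)\,|\partial_zY|\le C\,\widehat Y_{1/4}. \tag{10}$$

**Proof.** It suffices to bound each factor and its derivatives. The factors $u_j$, $x_i$, $\theta_i$, and $e^{-\alpha z}$ are immediate. For the last two, use $\kappa e^{-\alpha\tau_i}\le1$, and use $\alpha\ell\le1$ when $\alpha\le1$.

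*The factor $M_j$.* Let $f(\omega,z)$ be $e^{-\omega z}$ or $\omega ze^{-\omega z}$. Under the extra hypothesis, also allow $f=\varepsilon\ell\omega e^{-\omega z}$. Since $\partial_v=(\omega+1/n)\partial_\omega$, for $z\le2\rho n$ we have

$$|f|+|\partial_vf|\le Ce^{-\omega z/2}.$$

If $D_j\le1/4$, then (5) and (7) give

$$|v_j-\ln(\bar\omega+1/n)|\le4D_j. \tag{11}$$

Use the mean value theorem in this case, and the triangle inequality if $D_j>1/4$. In both cases,

$$|f(\omega_j,z)-f(\bar\omega,z)|\le CD_je^{-\min\{\omega_j,\bar\omega\}z/2}\le CD_j\chi_j(z).$$

The last step uses (5) and (7) for middle activities. Thus $|\delta_j|$, $z|\delta_j'|$, and $D_j|\partial_{v_j}\delta_j|$ are at most $CD_j\chi_j(z)$. Under the extra hypothesis, so is $\varepsilon\ell|\delta_j'|$.

Now write

$$M_j=\int_0^1\kappa\tau_je^{-\alpha\tau_jy}\,\delta_j\big(s_j+\tau_j(1-y)\big)\,dy.$$

The kernel and its $\tau_j$-derivative have absolute integrals at most $\rho$ and 2. Both $s_j$ and $1-y$ are at most the argument of $\delta_j$. Differentiating under the integral gives the required bounds.

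*The factor $W_j$.* Let $\nu=\max\{\alpha,\bar\omega\}$, and note that $q=\min\{\alpha,\bar\omega\}$. The function $\Phi$ is symmetric in its two rates, so

$$\Phi'(z)=e^{-\nu z}-q\Phi(z),\qquad 0\le\Phi(z)\le(2/\nu)e^{-qz/2}.$$

It follows that

$$|\Phi'(z)|+(z+1/\nu)|\Phi''(z)|\le C\varphi(z),\qquad \varphi(z):=e^{-\nu z/2}+(q/\nu)e^{-qz/4}.$$

For $\tau\in[1,\rho]$, both $\kappa\int_s^{s+\tau}\varphi$ and $\kappa\varphi(s+\tau)$ are at most $C\psi(s)$. Indeed, $\kappa=1$ and $\nu=p$ if $\alpha\le1$, while $\kappa=\nu=\alpha$ and $p=1$ otherwise. This bounds $W_j$, $\partial_{\tau_j}W_j$, and $s_j\partial_{s_j}W_j$. If $\alpha\le1$, then $\ell\le1/\nu$, which gives (10). ∎

## Appendix C. Proofs for Section 4

**Proof of Theorem 2.** Lemmas 1 and 2 give $\Sigma\le CN$ for every schedule. This is the upper bound.

In the crescendo, (3) gives $u_j-b(t_j)\ge u_je^{-\alpha t_j}$. Here $\alpha t_j\le\alpha\rho(\ell-1)\le\rho$, and every memory weight is at least $e^{-\rho}$. Hence

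$$\Sigma(\pi^{\rm c})\ge e^{-2\rho}F/2. \tag{12}$$

In the zigzag, the base and opening terms total at least $-CF$. By (3), the other terms total $\sum_jM_jZ_j$, where

$$Z_j=e^{-\alpha t_j}x_j+\sum_{i\prec j}w_{ij}(u_j-u_i).$$

*The closing run.* Let it start at time $t^*$. Within it, $0\le M_j\le\rho$, $x_j\ge0$, and utilities are nondecreasing. Hence $Z_j\ge-b(t^*)e^{-\alpha(t_j-t^*)}$. The exponentials sum to $O(\min\{h,1/\beta\})=O(\ell)$. By (4), the run contributes at least $-CF$.

*The alternating part.* Each high activity is at least as good as all its predecessors, and each low activity is at most as good. Thus $M_j$ and all summands of $Z_j$ have the same weak sign.

The argument of $\delta_j$ lies in $[h/2,2\rho h]$, and $\bar\omega\le1/h$. Therefore $|M_j|\ge c\min\{1,h|\omega_j-\bar\omega|\}$, and so

$$|M_k|+|M_{m+1-k}|\ge cD(k)\qquad(k\le h').$$

Let $j$ have depth $k\le h'-\ell$. Then $\ell<h$, so $\beta\ell\ge1/2$. Consider the $\ell$ most recent predecessors of the opposite kind. Each has depth at most $k+\ell$ and gap at most $2\rho(\ell-1)$. Each therefore has $|u_j-u_i|\ge X(k+\ell)$ and $w_{ij}\ge\beta e^{-2\rho}/2$. It follows that $|Z_j|\ge cX(k+\ell)$.

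The alternating part thus contributes at least

$$c\sum_{k=1}^{h'-\ell}X(k+\ell)D(k)\ \ge\ c\sum_{k=\ell+1}^{h'}X(k)D(k)\ \ge\ c\,(G/3-F).$$

The last step uses $X(k)D(k)\le u_k$ and, for $h\ge2$, the bound $h'\ge h/3$. For $h=1$ it holds because $G\le F$.

Hence $\Sigma(\pi^{\rm z})\ge c_1G-C_1F$ for some $c_1,C_1>0$. If $c_1G\ge2C_1F$, this is at least a constant multiple of $N$. Otherwise the bound in (12) is. ∎

**Proof of Corollary 1.** Write $u(t)=\int_0^\infty\mathbf 1\{u(t)>y\}\,dy$. With the memory weights fixed, $\Sigma$ is linear in $u$.

The set $\{t:u(t)>y\}$ consists of at most $P$ intervals. For its indicator, utility minus reference level is nonpositive off these intervals. On an interval starting at $t_0$, it is at most $e^{-\alpha(t-t_0)}$. The indicator therefore contributes at most $\kappa P/\alpha=P/\beta$.

It also contributes at most $\sum_{j\in\pi:\,u_j>y}\theta_je^{-\omega_js_j}$. By (5), this is at most $C\min\{n_y,h\}$, where $n_y=\#\{i:u_i>y\}$. Combining the two bounds,

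$$\Sigma(\pi)\le CP\int_0^\infty\min\{n_y,\ell\}\,dy=CPF.$$

Theorem 2 and (12) complete the proof. ∎

## Appendix D. Proof of Theorem 3

We may take $\varepsilon$ small in terms of $\rho$, with $1/\varepsilon$ an integer. It suffices to achieve error $O(\varepsilon V_{\le n})$. Below, "polynomial" means $m^{O_\varepsilon(1)}$, and $n\ge2$.

### D.1. Very Short Memory

Suppose $\omega_1>1$, and let $K_0=\lceil\rho+\ln(4\rho/\varepsilon)\rceil$. Activity 1 alone has $\Sigma\ge u_1e^{-\omega_1\rho}/2$. In any schedule, the part of (2) before the last $K_0$ activities contributes to $\Sigma$ at most

$$2\rho u_1e^{-\omega_1K_0}\le\varepsilon\kappa V_{\le n}$$

in absolute value. If $n\le K_0$, enumerate all schedules. Otherwise enumerate the last $K_0$ activities and their order.

Their contribution decreases with the reference level at which they start, so it remains to minimize that level. An adjacent interchange shows that any chosen set should be performed in order of decreasing utility. A dynamic program over the activity index and the number chosen, storing the smallest level, then finds the best set. This is valid because each update of $b$ is increasing in $b$. The total error is at most $2\varepsilon V_{\le n}$.

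From now on, $\omega_1\le1$. By Theorem 2, **it suffices to maximize $\Sigma$ over schedules of $n$ activities to within $O(\varepsilon N)$.**

### D.2. Few Types

First, lower every rate above $1/(\varepsilon\ell)$ to that value. This preserves (7) and affects only activities $j>h$. For these, $|u_j-b(t_j)|\le CF/\ell$ by (4).

The memory weight at remaining time $z$ changes by at most $e^{-z/(\varepsilon\ell)}$. During an activity, this bound increases while $e^{-\alpha(t-t_j)}$ decreases. Chebyshev's integral inequality and $\theta_j\le\tau_j$ therefore bound the change in $\Sigma$ by

$$\frac{CF}{\ell}\int_0^\infty e^{-z/(\varepsilon\ell)}dz=O(\varepsilon F).$$

Next, round each duration down to a multiple of $\varepsilon$. Two activities have the same *type* if they agree in kind, level, rounded duration, and the two integers

$$\lfloor x_i/(\varepsilon X_i)\rfloor,\qquad \lfloor v_i/(\varepsilon D_i)\rfloor.$$

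If a denominator is zero, omit that integer, since (7) already fixes the parameter. Give all activities of a type the utility and rate of one member.

These changes move $u_i$ by at most $\varepsilon X_i$, $v_i$ by at most $\varepsilon D_i$, and $\tau_i$ by at most $\varepsilon$. They multiply each time variable by a factor in $[1-\varepsilon,1]$. Condition (7) holds along the segment from the old parameters to the new ones. By (9) and Lemma 1, every schedule changes in value by $O(\varepsilon N)$. We now work with the rounded data.

*There are $O_\varepsilon(\log n)$ types.* There are $O(\log n)$ groups of equal kind and level, and each is an interval of indices. Each group meets $O_\varepsilon(1)$ utility cells and durations. By (11), a group with $D_i\le1/4$ meets $O_\varepsilon(1)$ rate cells. The other groups use rate cells of width at least $\varepsilon/4$. By monotonicity, their ranges of $v_i$ have disjoint interiors in $[\ln(1/n),\ln(1+1/\varepsilon)]$. Together they meet $O_\varepsilon(\log n)$ rate cells.

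*If $\ell=h$, there are only $O_\varepsilon(1)$ middle types.* In that case, middle activities have $\omega_i+1/n\in[1/(2h),2/(\varepsilon h)]$, and the same count applies.

### D.3. Bundles

Let $B=\lceil\varepsilon^3\ell\rceil$. A *bundle* is a run of at most $B$ consecutive activities of one type. It is *full* if it has $B$ activities and *partial* otherwise. A schedule is *bundled* if it can be cut into bundles with at most one partial bundle per type.

**Lemma 3.** *Every schedule $\pi$ has a bundled rearrangement $\pi'$ with $\Sigma(\pi')\ge\Sigma(\pi)-O(\varepsilon N)$.*

**Proof.** Assume $B\ge2$, since otherwise there is nothing to prove. Then $B\le2\varepsilon^3\ell$ and $\alpha=\beta\le1/\ell$, so (10) applies.

Partition the scheduled activities of each type into sets of size $B$ and at most one smaller set. Each set independently chooses a uniformly random member as its *anchor*. Let $\pi'$ list the sets, each contiguously, in the order of their anchors in $\pi$.

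In either schedule, pair terms within a set have total absolute value at most $C\beta B\sum_j\lambda_j=O(\varepsilon N)$. We discard them.

Match each remaining term of $\pi'$ with the term of $\pi$ obtained by replacing its activities with their anchors. The two are the same function, evaluated at different time variables. A pair from sets $Q$ and $Q'$ is the anchor pair with probability $1/(|Q||Q'|)$, and it is then matched $|Q||Q'|$ times. The same reasoning applies to single activities. Thus each remaining term of $\pi$ is matched once in expectation.

By Lemma 1, it now suffices to prove the following. Conditional on its one or two anchors, each matched difference has expected absolute value $O(\varepsilon\widehat Y_{1/8})$, where the envelope is evaluated in $\pi$.

A time variable $z$ in $\pi$ is the duration of a stretch of activities. Its counterpart $z'$ is the total duration of the unconditioned sets anchored in that stretch, plus a number in $[0,2\rho B]$. That total is a sum of independent variables in $[0,\rho B]$, and its mean lies in $[z-2\rho B,z]$. Consequently,

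$$\mathbb E(z'-z)^2\le CB(z+B),\qquad \mathbb E\,e^{-\gamma z'}\le Ce^{-\gamma z/2}\quad(0\le\gamma\le1/\ell). \tag{13}$$

The second bound uses $\gamma\rho B\le1$ and $e^{-x}\le1-x/2$ on $[0,1]$.

Let $\mathbf z$ and $\mathbf z'$ collect the term's time variables. Let $\Delta$ be the sum of $|z'-z|/(z+\varepsilon\ell)$ over them. By (13), $\mathbb E\Delta^2=O(\varepsilon^2)$. We claim that

$$|Y(\mathbf z')-Y(\mathbf z)|\le C\Delta\,\big(\widehat Y_{1/8}(\mathbf z)+\widehat Y_{1/4}(\mathbf z')\big). \tag{14}$$

If $\Delta>1/2$, this follows from (9). Otherwise integrate (10) along the segment from $\mathbf z$ to $\mathbf z'$, on which each coordinate is at least $(z-\varepsilon\ell)/2$.

Finally, $\widehat Y_{1/4}(\mathbf z')$ is a nonnegative combination of products of at most two exponentials, each with rate at most $1/(4\ell)$. Hölder's inequality with exponents $2,4,4$, together with (13), gives

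$$\mathbb E\big[\Delta\,\widehat Y_{1/4}(\mathbf z')\big]\le C\varepsilon\,\widehat Y_{1/8}(\mathbf z).$$

Taking expectations in (14) proves the required bound. Some outcome $\pi'$ is at least as good as the expectation. ∎

We record the supply of bundles by *tokens*. A type with $aB+r$ activities, where $0\le r<B$, receives one of two allotments:

- $a$ full tokens and one partial token of capacity $r$; or
- if $a\ge1$, then $a-1$ full tokens and one partial token of capacity $B-1$.

A full token pays for a full bundle. A partial token pays for one bundle of any size up to its capacity. No allotment exceeds the supply, and every bundled schedule is covered by some choice of allotments. There are $2^{O_\varepsilon(\log n)}$ choices, and we try them all.

### D.4. A Dynamic Program

Put $y_j=\sum_{i\prec j}w_{ij}x_i$. By (6), activity $j$ contributes

$$u_jW_j+M_j\,(x_j+\bar ue^{-\alpha t_j}-y_j).$$

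Once the total duration is fixed, this depends only on the activity's type, the elapsed time, and $y_j$. The update $y\mapsto e^{-\alpha\tau_j}y+(1-e^{-\alpha\tau_j})x_j$ is a contraction of $[-u_1,u_1]$.

Enumerate the total duration, which is a multiple of $\varepsilon$, and append one bundle at a time. The state consists of the tokens used, the number of activities, the elapsed time, and $y$ rounded to a multiple of $\varepsilon u_1/n^2$. The accumulated error in $y$ is at most $\varepsilon u_1/n$. The objective error is therefore at most $\rho\varepsilon u_1/n$ per activity, and $O(\varepsilon N)$ in total.

This program is polynomial whenever only polynomially many multisets of tokens can occur.

If $\ell=h$, that is always so. The nonmiddle activities supply at most $2h/B\le2\varepsilon^{-3}$ full tokens. The middle full tokens have $O_\varepsilon(1)$ types. There are $O_\varepsilon(\log n)$ partial tokens. This proves the theorem when $\ell=h$.

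### D.5. Scenes

Now let $\ell<h$, so that $1/2\le\beta\ell\le1$. Put $\Lambda=\rho\ell/\varepsilon$. Each bundle lasts at most $\varepsilon\Lambda$.

A sequence lasting at most $2\Lambda/\varepsilon$ contains at most $K=\lceil2\rho\varepsilon^{-5}\rceil$ full bundles. Only polynomially many multisets contain at most $K$ full tokens. Hence Section D.4 handles all bundled schedules with $T\le2\Lambda/\varepsilon$.

For longer schedules, we use cuts at bundle boundaries. A *staged schedule* is a bundled schedule cut into scenes, numbered $0,1,\dots,R+1$ from the end, with the following durations:

- the closing scene $0$ has duration in $[\Lambda/\varepsilon,\ \Lambda/\varepsilon+2\Lambda]$;
- scenes $1,\dots,R$ have durations in $[(1-\varepsilon)\Lambda,\ (1+\varepsilon)\Lambda]$;
- the opening scene $R+1$ has duration in $[\Lambda/2,\ 2\Lambda]$.

For $r\ge1$, let $\sigma_r$ be the largest power of $1+\varepsilon$ not exceeding $\Lambda/\varepsilon+(r-1)(1-\varepsilon)\Lambda$. Every activity $j$ in scene $r$ satisfies

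$$\sigma_r\le s_j\le(1+O(\varepsilon))\,\sigma_r. \tag{15}$$

Define the *score* of a staged schedule by modifying (6) in three ways:

1. Drop pair terms between different scenes, and drop opening terms outside the opening scene.
2. Replace $s_j$ by $\sigma_r$ in each scene $r\ge1$.
3. Subtract the penalty $\Pi=C_2\sum_j\widetilde\lambda_je^{-\beta d_j/4}$.

Here $d_j$ is the time separating activity $j$ from the nearest cut. The quantity $\widetilde\lambda_j$ is $\lambda_j$ with $\zeta=1/4$, after the replacement in step 2. By (15), $\widetilde\lambda_j\ge\lambda_j$.

**Lemma 4.** *For a suitable $C_2=C_2(\rho)$, every staged schedule has score at most $\Sigma+O(\varepsilon N)$. Every bundled schedule with $T>2\Lambda/\varepsilon$ can be staged with score at least $\Sigma-O(\varepsilon N)$.*

**Proof.** By (8) and (9), a dropped pair term has absolute value at most $C\beta e^{-\beta g_{ij}/4}(\lambda_i+\lambda_j)$. On either side of $j$, the gaps to activities in other scenes are at least $d_j,d_j+1,\dots$. For large enough $C_2$, the dropped pair terms therefore have total absolute value at most $\Pi$.

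A dropped opening term has $\beta t_j\ge1/(4\varepsilon)$. Its envelope thus satisfies $\widehat Y_{1/4}\le e^{-1/(32\varepsilon)}\widehat Y_{1/8}$, and these terms total $O(\varepsilon N)$. Step 2 also costs $O(\varepsilon N)$, by (15), (9), and Lemma 1. Hence

$$\Sigma-2\Pi-O(\varepsilon N)\le\text{score}\le\Sigma+O(\varepsilon N).$$

It remains to find cuts with a small penalty. Choose $\xi$ uniformly in $[0,\Lambda)$. Mark the remaining times $\Lambda/\varepsilon+\xi+r\Lambda$, for $r=0,1,\dots$, that do not exceed $T-\Lambda$. Move each mark earlier to the nearest bundle boundary, and cut there. Each mark moves by at most $\varepsilon\Lambda=\rho\ell$, so the result is staged.

The distance from $s_j$ to the lattice $\Lambda/\varepsilon+\xi+\Lambda\mathbb Z$ is uniform on $[0,\Lambda/2]$. The number $d_j$ is at least this distance minus $2\rho\ell$. Therefore

$$\mathbb E\,e^{-\beta d_j/4}\le\frac{C}{\beta\Lambda}=O(\varepsilon).$$

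By (15), $\widetilde\lambda_j$ is at most the own envelope with $\zeta=1/8$, which does not depend on $\xi$. Lemma 1 now gives $\mathbb E\,\Pi=O(\varepsilon N)$. ∎

### D.6. Assembling the Scenes

It remains to maximize the score. Enumerate $R\le n$. The *role* of a scene records whether it is closing, opening, or neither, together with $\sigma_r$ if $r\ge1$. There are $O_\varepsilon(\log n)$ roles, and $R$ determines how many scenes have each role.

The score is a sum over scenes. Each summand depends only on the scene's role and its internal sequence. Define a *column* to be a role, a multiset of tokens with at most $K$ full ones, and a number of activities. There are polynomially many columns.

For each column, the program of Section D.4 finds a best scene of permitted duration, if one exists. It applies because the modified terms and the penalty still depend only on type, elapsed time, scene duration, and $y$, now started at zero in each scene. The error per activity is unchanged. Give the column the resulting value, or delete it if no such scene exists. Also add columns of value zero that discard a single token.

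Represent each column by a nonnegative integer vector. It has one coordinate for each role, one for each type of full token, and one for each partial token. The dimension is $H=O_\varepsilon(\log n)$. We seek a most valuable multiset of columns with $n$ activities in total and with a prescribed vector sum $\mathbf a\in\{0,\dots,m\}^H$.

We use the following theorem of Beck and Fiala (1981), in the form given as Theorem 7 in the arXiv version of Jansen and Rohwedder (2023).

> A finite family of real vectors, each of $\ell_1$-norm at most $J$, can be split into two parts so that each part's sum differs from half the total by at most $J$ in every coordinate.

Outside the partial-token coordinates, our columns have $\ell_1$-norm at most $J=K+1$. In a partial-token coordinate the total is at most 1, so every split is balanced to within $1/2$. We may therefore halve a feasible solution repeatedly. After $i$ rounds, each part has a sum within

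$$J\,(1+\tfrac12+\tfrac14+\cdots)\le2J$$

of $\mathbf a/2^i$ in every coordinate.

Following Jansen and Rohwedder, we build one table for each $i=0,\dots,\lceil\log_2m\rceil$. Its entries are indexed by an activity count $n'\le n$ and an integer vector $\mathbf 0\le\mathbf a'\le\mathbf a$ with $\|\mathbf a'-\mathbf a/2^i\|_\infty\le2J$. Each entry stores a best multiset of columns with those totals.

For the largest $i$, all vectors lie in $\{0,\dots,2J+1\}^H$. We solve this whole box by adding one column at a time. For smaller $i$, we combine two entries of the next table in all possible ways. The halving property shows that these combinations include an optimum. Each table has at most $(n+1)(4J+1)^H$ entries, which is polynomial.

The entry $(n,\mathbf a)$ of table 0 gives a collection of scenes. Placing them in positions with their roles yields a staged schedule. Over all $R$ and all allotments, one such schedule has a score within $O(\varepsilon N)$ of the maximum.

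We return the best schedule found here or in Section D.4. Section D.2 and Lemmas 3 and 4 show that its value is at least $\kappa V_n-O(\varepsilon N)$. By Theorem 2, $N\le C\kappa V_{\le n}$. Dividing by $\kappa$ and rescaling $\varepsilon$ completes the proof. ∎
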